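# A SHORT PROOF OF CONVERGENCE FOR NABLA FRACTIONAL DISTRIBUTED OPTIMIZATION WITH ACTIVE DISTURBANCE REJECTION

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the convergence theorem of Zeng, Wei, Zhou and Yue for fractional order agents under unknown disturbances. The order is $\alpha\in(0,1)$, the graph is undirected and connected, and the local objectives are strongly convex with Lipschitz gradients. Each step of the algorithm is a strict contraction applied to an average of the past errors plus an input, and one estimate of this kind handles both the observer and the optimizer. For disturbances with bounded fractional difference, the optimization error is at most a constant plus a Mittag-Leffler term, without the square root in the original bound. If the disturbances are constant and the integral states initially sum to zero, the error is $O(k^{-\alpha})$, and this order cannot be improved in general.

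*Keywords:* distributed optimization, nabla fractional difference, active disturbance rejection control, proximal point method

*Classification:* 68W15, 26A33, 93D05

## 1. INTRODUCTION

Proportional-integral (PI) feedback is a standard way to make a network agree on the minimizer of a sum of convex functions. [6] proved exponential convergence of a continuous-time PI algorithm. [3] combined distributed optimization with active disturbance rejection control, and [5] studied nabla fractional algorithms. Zeng, Wei, Zhou and Yue [13] joined these lines by adding a fractional extended state observer (Frac-ESO) to a nabla fractional PI protocol. Their main result, [13, Theorem 3.4], assumes that the observer error is at most a constant plus a Mittag-Leffler term, and concludes that
$$\|x_i(k)-x^*\|\le M_1+r_3\,\mathcal F_{\alpha,1}^{1/2}\Big(-\frac{\rho^2}{2\lambda_{\mathcal H}},k,a\Big).\tag{1}$$
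Here $\rho$ is the gain and $\lambda_{\mathcal H}>0$ is the largest eigenvalue of their Lyapunov matrix.

The only earlier proof of (1) that we know is the one in [13]. It splits the state into consensus and disagreement coordinates, builds a Lyapunov function with a cross term in the manner of [6], applies Young's inequality three times, and invokes a fractional boundedness theorem. The observer is analyzed separately, and constant disturbances require a further attractivity theorem.

The present proof draws on two older ideas. The first is Rockafellar's argument for linear convergence of the proximal point method [8]: an implicit step for a monotone operator contracts strictly towards a zero if the operator's value controls the distance to that zero. [2] used this property for saddle-point problems, and [1] showed that sufficiently implicit discretizations of hypocoercive linear equations are contractive. The second idea is to compare a norm, rather than its square, with a scalar relaxation function, as Vergara and Zacher [9] did in continuous time. Discrete comparison principles and decay estimates appear in [4, 7, 10, 11]. The scalar lemmas of Section 2 belong to this tradition and are not claimed as new.

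The contribution of this paper is to apply these ideas to the algorithm of [13]. Since the nabla difference is implicit, the plain energy norm already contracts at each step. The coordinate splitting, the cross term and the fractional stability theorems can therefore all be dropped. Under the assumptions of [13], we obtain (1) with any negative number as the first argument of $\mathcal F_{\alpha,1}$, and with exponent $1$ in place of $1/2$. Section 2 proves the scalar lemmas and states the problem. Section 3 proves the main results. Section 4 gives two exact examples, and Section 5 concludes.

## 2. PRELIMINARY

Throughout, $\alpha\in(0,1)$ and $\|\cdot\|$ is the Euclidean norm. The initial time $a$ enters only through $k-a$, so we take $a=0$.

### 2.1. Nabla fractional calculus

Let $b_k=(-1)^{k-1}\binom{\alpha-1}{k-1}$ for $k\ge1$. Thus
$$b_1=1,\qquad k\,b_{k+1}=(k-\alpha)\,b_k .\tag{2}$$
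The sequence $b_k$ is positive and decreasing, and $b_k=\frac{\Gamma(k-\alpha)}{\Gamma(1-\alpha)\Gamma(k)}\sim\frac{k^{-\alpha}}{\Gamma(1-\alpha)}$. The Caputo difference $D={}_0^{\mathrm C}\nabla_k^\alpha$ is
$$Dy(k)=\sum_{j=1}^k b_j\,[y(k-j+1)-y(k-j)],\qquad k\ge1.\tag{3}$$
Collecting terms gives
$$Dy(k)=y(k)-\bar y(k),\qquad \bar y(k):=\sum_{j=1}^{k-1}(b_j-b_{j+1})\,y(k-j)+b_k\,y(0).\tag{4}$$
The weights are positive and sum to $1$. Hence $\bar y(k)$ is an average of the past values, in which $y(0)$ has weight $b_k$.

For $\lambda>0$, the Mittag-Leffler function $F_\lambda(k):=\mathcal F_{\alpha,1}(-\lambda,k,0)$ is the solution of $DF_\lambda=-\lambda F_\lambda$ with initial value $1$ (see [12, Theorem 4]). By (4), it is defined by the recursion
$$F_\lambda(0)=1,\qquad(1+\lambda)F_\lambda(k)=\bar F_\lambda(k).\tag{5}$$

**Lemma 2.1.** For $\lambda>0$ and $k\ge1$, one has $F_\lambda(k)\le1$ and
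$$\frac{b_k}{1+\lambda}\le F_\lambda(k)\le\frac{b_k}{(1-\alpha)\lambda}.\tag{6}$$

*Proof.* Write $F=F_\lambda$. By (5), $F$ is positive, so $\bar F(k)\ge b_k$. This is the lower bound.

Next, $F(1)<F(0)$. If $F(0)\ge\dots\ge F(k)$, then
$$\bar F(k+1)\le\sum_{j=1}^k(b_j-b_{j+1})F(k-j)+b_{k+1}F(0)=\bar F(k),$$
so $F(k+1)\le F(k)$. Hence $F$ is nonincreasing and at most $1$. Summing $\lambda F=-DF$ over $1,\dots,k$ and using (3) gives
$$\lambda kF(k)\le\lambda\sum_{j=1}^kF(j)=\sum_{j=1}^kb_j\,[1-F(k-j+1)]\le\sum_{j=1}^kb_j .$$
By (2), $(1-\alpha)b_j=jb_{j+1}-(j-1)b_j$. The last sum therefore equals $kb_{k+1}/(1-\alpha)$, which is at most $kb_k/(1-\alpha)$. □

**Lemma 2.2.** Let $\mu>0$ and $A,R\ge0$. If a real sequence $u$ satisfies $(1+\mu)u(k)\le\bar u(k)+A+Rb_k$ for all $k\ge1$, then
$$u(k)\le U(k):=A/\mu+[u(0)+R]\,F_\mu(k),\qquad k\ge1.$$

*Proof.* By (5), $(1+\mu)U(k)=\bar U(k)+A$. Suppose that $u(j)\le U(j)$ for $1\le j<k$. Since $u(0)+R\le U(0)$ and the initial value has weight $b_k$, we get $\bar u(k)+Rb_k\le\bar U(k)$. Hence $u(k)\le U(k)$, and induction completes the proof. □

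### 2.2. Problem description

There are $N$ agents with dynamics $Dx_i=u_i+q_i$ in $\mathbb R^n$, where $u_i$ is the input and $q_i$ is an unknown disturbance. Their goal is to minimize $\sum_{i=1}^Nf_i$. The following assumptions are those of [13].

**Assumption 1.** The communication graph is undirected and connected.

Its Laplacian $L$ is then symmetric and positive semidefinite, with kernel spanned by $\mathbf 1_N$. So the range of $\mathbf L:=L\otimes I_n$ consists of the vectors whose $N$ blocks sum to zero.

**Assumption 2.** Each $f_i$ is differentiable and $m_i$-strongly convex, and $\nabla f_i$ is $l_i$-Lipschitz.

Put $m=\min_i m_i>0$ and $l=\max_il_i$. The unique minimizer $x^*$ satisfies $\sum_i\nabla f_i(x^*)=0$.

For gains $\rho,\omega>0$, the closed loop [13, (22)] is
$$\begin{cases}
Dx_i=u_i+q_i, & u_i=-\rho\sum_jL_{ij}x_j-\rho v_i-\rho\nabla f_i(x_i)-\hat q_i,\\
Dv_i=\rho\sum_jL_{ij}x_j,\\
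D\hat x_i=\hat q_i+2\omega(x_i-\hat x_i)+u_i,\\
D\hat q_i=\omega^2(x_i-\hat x_i),
\end{cases}\tag{7}$$
with all terms evaluated at the same time $k\ge1$. The last two lines are the Frac-ESO. Its errors are $\tilde x_i=x_i-\hat x_i$ and $\tilde q_i=q_i-\hat q_i$. Symbols without the index $i$ denote stacked vectors, and $\nabla f(x)=\operatorname{col}(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$.

## 3. MAIN RESULTS

This section proves one estimate for a PI loop and applies it first to the observer and then to the optimizer.

### 3.1. An estimate for PI loops

**Lemma 3.1.** Let $B\in\mathbb R^{p\times p}$ be symmetric and positive semidefinite. Let $g:\mathbb R^p\to\mathbb R^p$ satisfy
$$y^\top g(y)\ge\sigma\|y\|^2,\qquad\|g(y)\|\le\tau\|y\|\qquad(y\in\mathbb R^p)$$
with $\sigma,\tau>0$. Suppose that $z=(y,w)$ and $d=(d_1,d_2)$ take values in $\mathcal Z=\mathbb R^p\times\operatorname{range}B$ and that, for some $A,R\ge0$ and all $k\ge1$,
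$$Dy=-g(y)-w+d_1,\qquad Dw=By+d_2,\qquad\|d(k)\|\le A+Rb_k.\tag{8}$$
Then
$$\|z(k)\|\le C\Big(A+\frac{\|z(0)\|+R}{1-\alpha}\,b_k\Big),\qquad k\ge1,\tag{9}$$
where $C$ depends only on $\sigma$, $\tau$ and the spectrum of $B$.

*Proof.* Give $\mathcal Z$ the inner product $\langle z,z'\rangle=y^\top y'+w^\top B^+w'$, where $B^+$ is the pseudoinverse. Its norm $|\cdot|$ satisfies $\kappa^{-1}\|z\|\le|z|\le\kappa\|z\|$ for some $\kappa\ge1$ determined by the spectrum of $B$.

Define $T:\mathcal Z\to\mathcal Z$ by $T(z)=(g(y)+w,\,-By)$. Since $w^\top B^+B=w^\top$, we have $\langle z,T(z)\rangle=y^\top g(y)$. Therefore
$$|z+T(z)|^2-|z|^2=2y^\top g(y)+|T(z)|^2\ge2\sigma\|y\|^2+\|g(y)+w\|^2.$$
Because $\|z\|\le(1+\tau)\|y\|+\|g(y)+w\|$, the right side is at least a fixed positive multiple of $|z|^2$. So there is $\mu=\mu(\sigma,\tau,\kappa)>0$ with
$$|z+T(z)|\ge(1+\mu)|z|\qquad(z\in\mathcal Z).\tag{10}$$

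By (4), the system (8) reads $z(k)+T(z(k))=\bar z(k)+d(k)$. For $u=|z|$, inequality (10) and the triangle inequality give
$$(1+\mu)u(k)\le\bar u(k)+\kappa A+\kappa Rb_k.$$
Lemma 2.2 and the upper bound in (6) now yield (9) with $C=\kappa^2/\mu$. □

### 3.2. The error of Frac-ESO

**Theorem 3.2.** Consider (7), and suppose that $\|Dq_i(k)\|\le M_0$ for all $i$ and $k\ge1$. Then
$$\|\tilde q_i(k)\|\le r_1F_\omega(k)+M,\qquad i=1,\dots,N,\quad k\ge1,\tag{11}$$
with $M=C_\omega M_0$ and $r_1=C_\omega\frac{1+\omega}{1-\alpha}\max_i\|(\tilde x_i(0),\tilde q_i(0))\|$. The constant $C_\omega$ depends only on $\omega$.

*Proof.* By (7),
$$D\tilde x_i=-2\omega\tilde x_i+\tilde q_i,\qquad D\tilde q_i=-\omega^2\tilde x_i+Dq_i.\tag{12}$$
This is (8) with $z=(\tilde x_i,-\tilde q_i)$, $g(y)=2\omega y$, $B=\omega^2I_n$ and $d=(0,-Dq_i)$. Apply Lemma 3.1 with $A=M_0$ and $R=0$, and then use $b_k\le(1+\omega)F_\omega(k)$. □

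Assumption 3 of [13] bounds $\|Dq_i\|+\|q_i\|$, so it implies the hypothesis of Theorem 3.2. Theorem 3.1 of [13] states (11) with $M$ equal to the bound in that assumption, whereas we obtain a multiple of it. This does not affect the main theorem, which takes (11) as its hypothesis and is proved below for every $M$.

### 3.3. Convergence of the algorithm

Let $\mathbf x^*=\mathbf 1_N\otimes x^*$ and $\nu=\frac1N\sum_iv_i(0)$. Define the error $z=(y,w)$ by
$$y=x-\mathbf x^*,\qquad w=\rho\,[\,v+\nabla f(\mathbf x^*)-\mathbf 1_N\otimes\nu\,].$$

**Theorem 3.3.** Let Assumptions 1 and 2 hold, and let a solution of (7) satisfy (11) for some $r_1,M\ge0$. Then for every $\lambda>0$, every $i$ and every $k\ge1$,
$$\|x_i(k)-x^*\|\le\|z(k)\|\le M_1+r_3F_\lambda(k)\le M_1+r_3F_\lambda^{1/2}(k),\tag{13}$$
where
$$M_1=C\sqrt N\,(M+\rho\|\nu\|),\qquad r_3=\frac{C(1+\lambda)}{1-\alpha}\Big(\|z(0)\|+\frac{\sqrt N\,r_1}{(1-\alpha)\omega}\Big),$$
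and $C$ depends only on $\rho$, $L$, $m$ and $l$. In particular, $\lambda=\rho^2/(2\lambda_{\mathcal H})$ gives (1).

*Proof.* By (7), $z$ satisfies the two equations in (8) with
$$g(y)=\rho\,[\,\mathbf Ly+\nabla f(\mathbf x^*+y)-\nabla f(\mathbf x^*)\,],\qquad B=\rho^2\mathbf L,\qquad d=(\tilde q-\rho\,\mathbf 1_N\otimes\nu,\ 0).$$
The assumptions allow $\sigma=\rho m$ and $\tau=\rho(l+\|L\|)$. The blocks of $w(0)$ sum to zero, so $w(0)\in\operatorname{range}B$. Since $w(k)=\bar w(k)+By(k)$, every $w(k)$ lies in this range. By (11) and (6),
$$\|d(k)\|\le\sqrt N\,(M+\rho\|\nu\|)+\frac{\sqrt N\,r_1}{(1-\alpha)\omega}\,b_k.$$
Apply Lemma 3.1, and then use $b_k\le(1+\lambda)F_\lambda(k)$ and $F_\lambda(k)\le1$. □

**Theorem 3.4.** Let Assumptions 1 and 2 hold. If every $q_i$ is constant and $\sum_iv_i(0)=0$, then the solution of (7) satisfies
$$\|x_i(k)-x^*\|\le\|z(k)\|=O(k^{-\alpha}),$$
uniformly over bounded sets of initial errors $(z(0),\tilde x(0),\tilde q(0))$.

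*Proof.* Theorem 3.2 applies with $M_0=0$. Since also $\nu=0$, (13) holds with $M_1=0$. By (6), $F_\lambda(k)=O(k^{-\alpha})$. □

This recovers the attractivity of the optimum in [13, Theorem 3.5] and adds a rate. The condition $\sum_iv_i(0)=0$ is used implicitly in [13, (27)], and Example 4.2 shows that it is necessary.

**Remark 3.5.** The cross term is unnecessary for the following reason. Convexity and (4) give
$$D|z|^2\le|z|^2-|\bar z|^2=2\langle z,Dz\rangle-|Dz|^2.$$
The usual Lyapunov inequality [13, Lemma 2.2] discards the last term. What remains dissipates only $y$, so a cross term must be added to control $w$. The discarded term appears as $|T(z)|^2$ in the proof of (10), where it supplies that control directly.

**Remark 3.6.** Although (7) is implicit, it has exactly one solution for any initial data. At time $k$, (12) is a linear system for $(\tilde x_i(k),\tilde q_i(k))$ whose coefficient matrix has determinant $(1+\omega)^{2n}\ne0$. Eliminating $v(k)=\bar v(k)+\rho\mathbf Lx(k)$ then leaves
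$$x+(\rho+\rho^2)\mathbf Lx+\rho\nabla f(x)=\bar x-\rho\bar v+\tilde q.$$
The left side is the gradient of a strongly convex function, so this equation determines $x(k)$.

## 4. EXAMPLES

The following two examples show that neither the rate nor the initialization in Theorem 3.4 can be improved.

**Example 4.1.** Let $f_i(x)=\frac12\|x\|^2$ and $q_i\equiv0$. Take $v_i(0)=\hat q_i(0)=0$ and $x_i(0)=\hat x_i(0)=\xi\ne0$ for all $i$. Then $x^*=0$, and the solution of (7) is $x_i=\hat x_i=F_\rho\,\xi$, $v_i=\hat q_i=0$. By (6),
$$\|x_i(k)-x^*\|\ge\frac{\|\xi\|}{1+\rho}\,b_k.$$
So the order $k^{-\alpha}$ is attained. In comparison, the transient term in (1) has order $k^{-\alpha/2}$.

**Example 4.2.** Let Assumptions 1 and 2 hold, let the disturbances be constant, and let $\nu\ne0$. Replacing $v_i$ by $v_i-\nu$ and $f_i(x)$ by $f_i(x)+\nu^\top x$ leaves (7) unchanged. By Theorem 3.4, the agents converge to the minimizer of $\sum_if_i(x)+N\nu^\top x$. This point differs from $x^*$, because the gradient at $x^*$ is $N\nu\ne0$.

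## 5. CONCLUSIONS

For $\alpha\in(0,1)$, connected undirected graphs and smooth strongly convex objectives, the convergence theorem of [13] follows from the one-step inequality (10) and a scalar induction. The same estimate treats the observer and gives the sharp rate for constant disturbances when the integral states initially sum to zero. The constants have not been optimized, and $r_3$ is not uniform as $\alpha\to1$. Two extensions are outside this argument.

(i) Continuous-time dynamics are not covered, since (10) concerns an implicit step.

(ii) Directed graphs are not covered, since the inner product in Lemma 3.1 uses the symmetry of $B$.
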